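# TOPOLOGICAL LINEARIZATION OF CONSTRAINTS. STRONGLY INDEFINITE ABNORMAL POINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $F$ be a $C^2$ mapping from an infinite-dimensional Hilbert space to $R^k$. Suppose that at a point $x_0$ the Hessian of every nonzero abnormal multiplier has a negative point in its essential spectrum. We prove that near $x_0$ a homeomorphism turns $F$ into a linear projection. Thus the implicit function theorem holds in its full topological form, without normality or 2-regularity. The condition is also necessary for this conclusion to survive all small perturbations of degree at most two. Sufficiency extends to infinite corank under uniformity and compactness assumptions. For spaces of countable dimension with the finite topology we prove an analogue for convex constraints, provided no multiplier of finite index exists on an open set.

## 1. INTRODUCTION

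**1.** We are concerned with the local structure of the constraints in the problem

$$f(x)\to\min,\qquad F(x)\in C. \tag{1.1}$$

For the moment $X$ is a Hilbert space, $f:X\to R$ and $F:X\to Y=R^k$ are of class $C^2$, and $C\subset Y$. If $F'(x_0)$ is surjective, the implicit function theorem supplies a mapping $G$ such that

$$x\mapsto (F(x),G(x)) \tag{1.2}$$

is a homeomorphism of a neighbourhood of $x_0$ onto an open subset of $Y\times\operatorname{Ker}F'(x_0)$. In these coordinates the constraint mapping is linear. Its level sets are manifolds, and they fit together into a product.

If $F'(x_0)$ is not surjective, we call $x_0$ *abnormal*, and we call the vectors $y$ with $F'(x_0)^*y=0$ *abnormal multipliers*. No mapping of the form (1.2) is then a diffeomorphism.

**2.** The theory of abnormal points rests on the index of the Hessians $\langle y,F''(x_0)\rangle$. Let $C$ be a polyhedral cone. Milyutin [2] proved that a minimizer of (1.1) has a Lagrange multiplier whose Hessian has finite index. Arutyunov [1] bounded this index, on $\operatorname{Ker}F'(x_0)$, by the corank of $F'(x_0)$. When all indices are large, nearby values of $F$ are attained [3, 4]. These results do not describe the solution sets, however. The descriptions in [5, 6] require 2-regularity and concern a single level set.

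This leaves a basic question: is an abnormal point singular at all if every multiplier fails the index test?

The function $|u|^2-|v|^2$ suggests an answer. In finite dimensions its level sets change their topology at zero. On $\ell_2\times\ell_2$ they do not (Lemma 2.1). The Morse lemma reduces one nondegenerate function to such a model. For several constraints no such reduction is available: the Hessians cannot be diagonalized simultaneously, and higher-order terms cannot in general be removed smoothly.

**3.** Our main result (Theorem 4.1) gives the coordinates (1.2) under the following condition:

$$\inf\operatorname{spec}_{\rm ess}\langle y,F''(x_0)\rangle<0\qquad\forall\,y\ne0:\ F'(x_0)^*y=0. \tag{1.3}$$

The condition involves only the point $x_0$. The corank is arbitrary, the Hessians may be degenerate, and the coordinates depend continuously on parameters. The theorem also covers separable Hilbert spaces $Y$ and infinite corank. In that case we assume that $\operatorname{Im}F'(x_0)$ is closed, that (1.3) holds uniformly on $\operatorname{Ker}F'(x_0)$, and that the derivative is compact in the abnormal directions.

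For $Y=R^k$ the condition is exact. It holds if and only if $F$ and all its small perturbations of degree at most two can be linearized at $x_0$ by homeomorphisms (Theorem 4.2). In this sense (1.3) is the topological form of the Lyusternik condition, to which it reduces when $\dim X<\infty$.

The auxiliary facts are collected in §2, and the main construction is carried out in §3. Theorems 4.1 and 4.2 are proved in §4. In §5 we turn to the finite topology used in [1], on a space of countable dimension. There infinite index suffices, if it is assumed on an open set, and for a convex constraint only multipliers from the normal cone need to be tested.

## 2. NOTATION AND DEFINITIONS. PRELIMINARY LEMMAS

**1.** All spaces are real. We identify a continuous quadratic form $b$ on a Hilbert space $Z$ with its self-adjoint operator. We write $\operatorname{ess}b$ for the lower bound of its essential spectrum, with $\operatorname{ess}b=+\infty$ if $\dim Z<\infty$.

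For $\dim Z=\infty$ this number depends continuously on $b$ and is unchanged by restriction to a closed subspace of finite codimension. It is also the limit of $b(e_n)$ along some orthonormal sequence. If $\operatorname{ess}b\ge0$, the negative spectrum consists of eigenvalues of finite multiplicity that can accumulate only at zero.

**Definition.** A mapping $F$ is a *topological submersion* at $x_0$ if there are a topological space $N$ and a mapping $G$ such that $(F,G)$ is a homeomorphism of a neighbourhood of $x_0$ onto an open subset of $Y\times N$.

**Definition.** Let $X,Y$ be Hilbert spaces and $Z=\operatorname{Ker}F'(x_0)$. The mapping $F$ is *strongly indefinite* at $x_0$ if there is $c>0$ such that

$$\operatorname{ess}\big(\langle y,F''(x_0)\rangle|_Z\big)\le-c\qquad\forall\,y\in(\operatorname{Im}F'(x_0))^\perp,\ |y|=1.$$

For $Y=R^k$ this is equivalent to (1.3), by compactness of the unit sphere. At a normal point the condition is vacuous.

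We denote by $\ell_p(E)$, $p=1,2$, the space of $p$-summable sequences in a Banach space $E$. In it, $\xi^j\to\xi$ if and only if each coordinate converges and

$$\lim_{N\to\infty}\limsup_{j\to\infty}\sum_{n\ge N}|\xi^j_n|^p=0. \tag{2.1}$$

We use four classical theorems; see also [9].

* (Klee [7].) The unit sphere and the closed unit ball of $\ell_2$ are homeomorphic to $\ell_2$.
* (Anderson [8].) Any homeomorphism between Z-sets of $\ell_2$ extends to a homeomorphism of $\ell_2$. A closed set is a Z-set if maps of the Hilbert cube can be uniformly approximated by maps that miss it.
* (Kadec.) All separable infinite-dimensional Banach spaces are homeomorphic.
* (Bartle–Graves.) A continuous linear surjection $T$ between Banach spaces has a continuous right inverse $\beta$ with $|\beta(y)|\le\kappa|y|$ for some $\kappa>0$.

**2.** We begin with a single quadratic form.

**Lemma 2.1.** *There is a homeomorphism $(u,v)\mapsto(y,\vartheta)$ of $\ell_2\times\ell_2$ onto $R\times\ell_2$ such that $y=|u|^2-|v|^2$ and*

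$$\tfrac13(|u|^2+|v|^2)\le|y|+|\vartheta|^2\le2(|u|^2+|v|^2). \tag{2.2}$$

*Proof.* Let $S$ and $D$ be the unit sphere and the closed unit ball of $\ell_2$. By Klee's theorem there is a homeomorphism $h:S\times S\to S$, and the spaces $S\times D$, $D\times S$, $D$ are homeomorphic to $\ell_2$. Their boundaries $S\times S$, $S\times S$, $S$ are Z-sets, as a radial contraction of $D$ shows. By Anderson's theorem, $h$ extends to homeomorphisms $h_+:S\times D\to D$ and $h_-:D\times S\to D$.

Put $\mu=\min(|u|^2,|v|^2)$ and

$$\Gamma=\{(u,v):\max(|y|,\mu)=1\},\qquad \Gamma'=\{(y,\vartheta):\max(|y|,|\vartheta|^2)=1\}.$$

Define $\vartheta$ on the three closed pieces of $\Gamma$ by

$$\vartheta=\begin{cases}h_+(u/|u|,\,v),& y=1,\ \mu\le1,\\ h(u/|u|,\,v/|v|),& |y|\le1,\ \mu=1,\\ h_-(u,\,v/|v|),& y=-1,\ \mu\le1.\end{cases}$$

The formulas agree on the overlaps. The pair $(y,\vartheta)$ maps the pieces homeomorphically onto $\{1\}\times D$, $[-1,1]\times S$ and $\{-1\}\times D$. Hence it is a homeomorphism of $\Gamma$ onto $\Gamma'$.

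Extend it by $\vartheta(su,sv)=s\vartheta(u,v)$ for $s\ge0$. We obtain a bijection which is a homeomorphism away from the origin and satisfies $\max(|y|,\mu)=\max(|y|,|\vartheta|^2)$. Since $|u|^2+|v|^2=|y|+2\mu$, this gives (2.2), and (2.2) gives continuity in both directions at the origin. $\square$

Introduce the Hilbert spaces

$$V=\ell_2\big(L^2[0,1]\times L^2[0,1]\big),\qquad W=\ell_2\big(L^2[0,\infty)\times L^2[0,\infty)\big).$$

Their elements $z=(u_i,v_i)_{i\ge1}$ are regarded as vector functions of a variable $t$. On both spaces we define the *model mapping*

$$q(z)=\big(|u_i|^2-|v_i|^2\big)_{i\ge1}\in\ell_1 .$$

It is additive on functions with disjoint supports. Each operator $q'(z)$ is compact, since it is a norm limit of operators of finite rank.

Apply Lemma 2.1 to each pair $(u_i,v_i)$ and use (2.1) and (2.2). We obtain a homeomorphism $(q,\theta)$ of $V$ onto $\ell_1\times\ell_2(\ell_2)$ with

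$$\tfrac13|z|^2\le|q(z)|+|\theta(z)|^2\le2|z|^2. \tag{2.3}$$

**3.** Next we find an approximate copy of the model inside a given quadratic mapping.

**Lemma 2.2.** *Let $Z$ and $Y\neq0$ be Hilbert spaces, with $Y$ separable. Let $B:Z\times Z\to Y$ be continuous, symmetric and bilinear, and put $Q(\zeta)=B(\zeta,\zeta)$. Assume that every operator $B(\zeta,\cdot)$ is compact and that $\operatorname{ess}\langle y,Q\rangle\le-c<0$ for all unit vectors $y$.*

*Then there is a continuous linear surjection $T:\ell_1\to Y$ with the following property. For every $\eta>0$ there is a linear isometric embedding $J:W\to Z$ such that the symmetric bilinear mapping associated with $Q\circ J-Tq$ has norm at most $\eta$.*

*Proof.* Let $\Omega$ consist of the vectors $\gamma\in Y$ with the following property: for any $\delta>0$ and $\zeta_1,\dots,\zeta_r\in Z$ there is a unit vector $\zeta$, orthogonal to all $\zeta_j$, such that

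$$|Q(\zeta)-\gamma|<\delta,\qquad |B(\zeta,\zeta_j)|<\delta\quad\forall j.$$

The set $\Omega$ is closed. It is also convex. Indeed, given $\gamma,\gamma'\in\Omega$, choose $\zeta$ for $\gamma$, add $\zeta$ to the list, and choose $\zeta'$ for $\gamma'$. Then $\sqrt\alpha\,\zeta+\sqrt{1-\alpha}\,\zeta'$ serves for $\alpha\gamma+(1-\alpha)\gamma'$, with $2\delta$ in place of $\delta$.

Fix a unit vector $y$ and an orthonormal sequence $e_n$ with $\lim\langle y,Q(e_n)\rangle\le-c$. By compactness, $B(e_i,e_n)\to0$ in norm as $n\to\infty$. Passing to a subsequence, we may assume that $\sum_{i\ne n}|B(e_i,e_n)|<\infty$ and that $Q(e_n)$ converges weakly to some $\gamma$.

By Mazur's theorem, for each $N$ there is a finite convex combination $\sum_{n\ge N}\alpha_nQ(e_n)$ within $1/N$ of $\gamma$. The unit vectors $\omega_N=\sum\sqrt{\alpha_n}\,e_n$ tend weakly to zero, and $Q(\omega_N)\to\gamma$ in norm. Moreover $B(\omega_N,\zeta_j)\to0$, and a correction that tends to zero makes $\omega_N$ a unit vector orthogonal to the $\zeta_j$. Hence $\gamma\in\Omega$ and $\langle y,\gamma\rangle\le-c$.

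Since $y$ was arbitrary, the separation theorem shows that $\Omega$ contains the ball of radius $c$ about zero. Take a sequence $\gamma_i$ dense in this ball. The operator $T\alpha=\sum\alpha_i\gamma_i$ maps $\ell_1$ onto $Y$.

Let $w_p$ be an orthonormal basis of $W$ in which each vector has a single nonzero component $u_i$ or $v_i$. The mapping $Tq$ is diagonal in this basis, and $Tq(w_p)=\pm\gamma_i\in\Omega$. We can therefore choose orthonormal vectors $\zeta_p$ successively so that

$$|Q(\zeta_p)-Tq(w_p)|+2\sum_{j<p}|B(\zeta_p,\zeta_j)|\le\eta2^{-p}.$$

The embedding defined by $Jw_p=\zeta_p$ is the required one. $\square$

## 3. PERTURBATIONS OF THE MODEL MAPPING

**1.** The following theorem is global. It puts no restriction on the size of the linear part of the perturbation.

**Theorem 3.1.** *Let $T$ be a continuous linear surjection of $\ell_1$ onto a Hilbert space $Y$, and let $\beta,\kappa$ be given by the Bartle–Graves theorem. Let $\Pi$ be a metric space, and let $R:\Pi\times W\to Y$ be continuous and differentiable in $z\in W$. Assume that the operators $R_z(\pi,z)$ are compact, depend continuously on $(\pi,z)$ in norm, and satisfy*

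$$\|R_z(\pi,z)-R_z(\pi,z')\|\le\varepsilon|z-z'|,\qquad\varepsilon=\frac1{12\kappa}. \tag{3.1}$$

*Then there is a mapping $G$ such that*

$$(\pi,z)\mapsto\big(\pi,\ Tq(z)+R(\pi,z),\ G(\pi,z)\big)$$

*is a homeomorphism of $\Pi\times W$ onto $\Pi\times Y\times\ell_2$.*

The idea is to cut $z$ into consecutive blocks and let each block absorb the increment of $R$ caused by the preceding one. For a fixed partition these increments need not be summable. We therefore let each cut depend on the blocks already read. The proof takes four steps.

*Step 1. The cuts.* Let $P_t$ denote multiplication by the indicator function of $[t,\infty)$. If $A:W\to Y$ is compact, then $\|AP_t\|$ is continuous and nonincreasing in $t$ and tends to zero. Hence the equation

$$\|AP_t\|=\varepsilon2^{-n}\frac t{1+t}$$

has exactly one root $\tau_n(A)\ge0$. The difference of the two sides is jointly continuous in $(A,t)$ and strictly decreasing in $t$, so $\tau_n$ is continuous. Also, $\|AP_t\|\le\varepsilon2^{-n}$ for $t\ge\tau_n(A)$.

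For $0\le a<b$ define an isometric embedding $E_{a,b}:V\to W$ by

$$(E_{a,b}z)(t)=(b-a)^{-1/2}\,z\Big(\frac{t-a}{b-a}\Big)\quad\text{on }[a,b],$$

and by zero elsewhere. It preserves $q$. Both $E_{a,b}z$ and $E_{a,b}^*z$ are jointly continuous in $(a,b,z)$.

Given $\pi$ and an arbitrary sequence $z_1,z_2,\dots$ in $V$, set $t_0=0$, $p_0=0$ and

$$t_n=t_{n-1}+1+\tau_n\big(R_z(\pi,p_{n-1})\big),\qquad p_n=p_{n-1}+E_{t_{n-1},t_n}z_n. \tag{3.2}$$

Thus $t_n$ is a continuous function of $(\pi,z_1,\dots,z_{n-1})$, and $p_n$ is a continuous function of $(\pi,z_1,\dots,z_n)$.

If $(z_n)\in\ell_2(V)$, then $z=\lim p_n$ exists, and

$$|z-p_N|^2=\sum_{n>N}|z_n|^2,\qquad q(z)=\sum_nq(z_n). \tag{3.3}$$

Conversely, a given $z\in W$ determines $z_n=E^*_{t_{n-1},t_n}z$ recursively. Then $p_n=z-P_{t_n}z\to z$, because $t_n\to\infty$.

We have obtained a bijection between $\Pi\times\ell_2(V)$ and $\Pi\times W$. By (3.3), $z$ depends continuously on $(\pi,(z_n))$. In the other direction, each $z_n$ and each tail $|z|^2-\sum_{n\le N}|z_n|^2$ depends continuously on $(\pi,z)$, so (2.1) applies. The bijection is therefore a homeomorphism.

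*Step 2. The increments.* Put $a_n=|z_n|^2$, $d_0=0$ and

$$d_n=\beta\big(R(\pi,p_n)-R(\pi,p_{n-1})\big)\in\ell_1,\qquad n\ge1.$$

Let $n\ge2$. By (3.1) and the choice of $t_{n-1}$,

$$\|R_z(\pi,p_{n-1})P_{t_{n-1}}\|\le\|R_z(\pi,p_{n-2})P_{t_{n-1}}\|+\varepsilon|z_{n-1}|\le\varepsilon\big(2^{1-n}+|z_{n-1}|\big).$$

The function $p_n-p_{n-1}$ is supported in $[t_{n-1},\infty)$ and has norm $|z_n|$. Taylor's formula and (3.1) give

$$|d_n|\le\kappa\varepsilon\Big(2^{1-n}|z_n|+|z_{n-1}||z_n|+\tfrac12|z_n|^2\Big)\le\tfrac1{24}\big(a_{n-1}+3a_n+4^{1-n}\big). \tag{3.4}$$

This estimate holds whether or not the sequence $(z_n)$ is square summable.

*Step 3. The new coordinates.* Define

$$y_n=q(z_n)+d_{n-1},\qquad\theta_n=\theta(z_n),\qquad n\ge1. \tag{3.5}$$

The term $d_{n-1}$ depends only on $\pi,z_1,\dots,z_{n-1}$. Hence for any sequences $y_n\in\ell_1$ and $\theta_n\in\ell_2(\ell_2)$, the system (3.5) has a unique solution, found recursively:

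$$z_n=(q,\theta)^{-1}(y_n-d_{n-1},\,\theta_n).$$

In both directions, each coordinate is a continuous function of $\pi$ and finitely many coordinates.

Put $b_n=|y_n|+|\theta_n|^2$. For $n\ge3$, the estimates (2.3) and (3.4) yield

$$b_n\le2a_n+a_{n-1}+a_{n-2}+4^{2-n}, \tag{3.6}$$

$$a_n\le3b_n+\tfrac18\big(a_{n-2}+3a_{n-1}+4^{2-n}\big). \tag{3.7}$$

Sum (3.7) over $N\le n\le M$, where $N\ge3$. The terms $a_N,\dots,a_M$ occur on the right with total coefficient at most $1/2$. Moving them to the left and letting $M\to\infty$, we get

$$\sum_{n\ge N}a_n\le6\sum_{n\ge N}b_n+a_{N-1}+a_{N-2}+4^{2-N}. \tag{3.8}$$

By (3.6) and (3.8), $\sum a_n<\infty$ if and only if $\sum b_n<\infty$. So (3.5) defines a bijection

$$\Pi\times\ell_2(V)\to\Pi\times\ell_1(\ell_1)\times\ell_2(\ell_2(\ell_2)).$$

It is continuous by (3.6) and (2.1). To check the inverse, take a convergent sequence in the target space. Its preimages converge in every coordinate. By (3.8), the upper limit of their $N$-th tails is at most the right side of (3.8) evaluated at the limit point. That quantity tends to zero as $N\to\infty$. By (2.1), the inverse is continuous.

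*Step 4. Summation.* For $\mathbf y=(y_n)\in\ell_1(\ell_1)$ put $L\mathbf y=T\sum y_n$. The series $\sum Td_n$ telescopes, so (3.3) and (3.5) give

$$Tq(z)+R(\pi,z)=R(\pi,0)+L\mathbf y .$$

For each $\pi$, the mapping

$$\mathbf y\mapsto\Big(R(\pi,0)+L\mathbf y,\ \ \mathbf y-(\beta(L\mathbf y),0,0,\dots)\Big)$$

is a homeomorphism of $\ell_1(\ell_1)$ onto $Y\times\operatorname{Ker}L$. It and its inverse are jointly continuous with respect to $\pi$. By Kadec's theorem, $\operatorname{Ker}L\times\ell_2(\ell_2(\ell_2))$ is homeomorphic to $\ell_2$. Composing these mappings with those of Steps 1 and 3 completes the proof. $\square$

**2.** For quadratic mappings the conclusion remains global.

**Corollary 3.1.** *Let $X$ be a Hilbert space and $F=Q+A$, where $Q:X\to R^k$ is a continuous quadratic mapping and $A$ is a continuous linear one. If $\operatorname{ess}\langle y,Q\rangle<0$ for all $y\ne0$, then $F$ is the first component of a homeomorphism of $X$ onto $R^k\times X$. In particular, every intersection of quadrics $F^{-1}(y)$ is homeomorphic to $X$.*

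*Proof.* Apply Lemma 2.2 with $2\eta=\varepsilon$. Put $\Pi=(JW)^\perp$ and $R(\pi,z)=F(\pi+Jz)-Tq(z)$. Then $\|R_{zz}\|\le\varepsilon$, so Theorem 3.1 applies. Finally, $\Pi\times\ell_2$ is isomorphic to $X$. $\square$

## 4. THE IMPLICIT FUNCTION THEOREM AND ITS CONVERSE

**1.** Let $X,Y$ be Hilbert spaces, with $Y$ separable, and let $\Sigma$ be a metric space of parameters. Let $F(x,s)\in Y$ be defined near $(x_0,s_0)\in X\times\Sigma$ and twice differentiable in $x$, with $F$, $F_x$ and $F_{xx}$ jointly continuous. Put $Z=\operatorname{Ker}F_x(x_0,s_0)$. Let $P$ be the orthogonal projection onto $Y_2=(\operatorname{Im}F_x(x_0,s_0))^\perp$. We assume that

$$\operatorname{Im}F_x(x_0,s_0)\text{ is closed, and }PF_x(x,s)\text{ is compact for all }(x,s)\text{ near }(x_0,s_0). \tag{4.1}$$

This holds automatically if $Y=R^k$, and more generally if $\operatorname{Im}F_x(x_0,s_0)$ has finite codimension.

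**Theorem 4.1.** *Assume that (4.1) holds and that $F(\cdot,s_0)$ is strongly indefinite at $x_0$. Then there are a neighbourhood $U$ of $(x_0,s_0)$ and a mapping $G:U\to Z$ such that*

$$(x,s)\mapsto\big(F(x,s),\,G(x,s),\,s\big)$$

*is a homeomorphism of $U$ onto an open subset of $Y\times Z\times\Sigma$.*

*Proof.* If $Y_2=0$, this is the classical theorem. Let $Y_2\ne0$. Put $\xi=(I-P)F(x,s)$, and let $\zeta$ be the orthogonal projection of $x-x_0$ onto $Z$. By the classical theorem, $(\xi,\zeta,s)$ are local coordinates. The inverse $x(\xi,\zeta,s)$ has jointly continuous derivatives up to order two in $(\xi,\zeta)$. In these coordinates $F=(\xi,H)$, where

$$H(\xi,\zeta,s)=PF(x(\xi,\zeta,s),s).$$

The operators $H_\zeta$ are compact by (4.1). Hence so are the operators $H_{\zeta\zeta}[\zeta_1,\cdot]$, which are norm limits of their difference quotients. At the base point $PF_x=0$ and $x_\zeta$ is the inclusion of $Z$, so there $H_{\zeta\zeta}=PF_{xx}(x_0,s_0)|_Z$.

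Thus Lemma 2.2 applies to $B=\frac12H_{\zeta\zeta}$ at the base point. It gives an operator $T$, which fixes the number $\varepsilon$ in (3.1). For a number $\eta$ to be chosen below, it also gives an embedding $J$.

Write $\zeta=\zeta'+Jz$ with $\zeta'\in Z'=Z\cap(JW)^\perp$. Put $\pi=(\xi,\zeta',s)$ and

$$R(\pi,z)=H(\xi,\zeta'+Jz,s)-Tq(z).$$

The operators $R_z$ are compact. At the base point $\|R_{zz}\|\le2\eta$. Hence $\|R_{zz}\|\le3\eta$ on a set $\Pi\times\{|z|<2\rho\}$, where $\rho>0$ and $\Pi$ is an open neighbourhood of the base value of $\pi$.

Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set

$$r=R(\pi,z)-R(\pi,0)-R_z(\pi,0)z,$$

$$\tilde R(\pi,z)=R(\pi,0)+R_z(\pi,0)z+\chi(|z|^2/\rho^2)\,r .$$

Then $\tilde R$ is defined on $\Pi\times W$, and the operators $\tilde R_z$ are compact and jointly continuous. We have $|r|\le3\eta|z|^2$, $\|r_z\|\le3\eta|z|$ and $\|r_{zz}\|\le3\eta$. Therefore $\|\tilde R_{zz}\|\le c_0\eta$, where $c_0$ depends only on $\chi$. Choose $\eta=\varepsilon/c_0$.

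Theorem 3.1 now applies to $\tilde R$. On the open set $|z|<\rho$ we have $Tq+\tilde R=H$. So for some mapping $G_0$ into $\ell_2$, the functions $(\xi,H,\zeta',G_0,s)$ map this set homeomorphically onto an open set. Since $(\xi,H)=F$ and $Z'\times\ell_2$ is isomorphic to $Z$, the theorem follows. $\square$

Shrink $U$ so that its image is a product of three balls. The inverse mapping then gives a continuous function $x=\varphi(y,\zeta,s)$. For each $(y,s)$, it lists every solution of $F(x,s)=y$ with $(x,s)\in U$ exactly once. For any set $C\subset Y$, the feasible set $F^{-1}(C)$ is locally homeomorphic to an open subset of $C\times Z$.

Applying the theorem to the pair $(f,F)$, we get the following form of the Lagrange principle. Here $\mathcal L(x,\lambda)=\lambda^0f(x)+\langle y,F(x)\rangle$, and the signs of the multipliers are unrestricted.

**Corollary 4.1.** *Let $X$ be a Hilbert space, $Y=R^k$, and $f,F\in C^2$. At every point $x_0$ at least one of the following holds.*

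(a) *There is $\lambda=(\lambda^0,y)\ne0$ with $\mathcal L_x(x_0,\lambda)=0$ and $\operatorname{ess}\mathcal L_{xx}(x_0,\lambda)\ge0$.*

(b) *A local homeomorphism $x\mapsto(t,c,\zeta)$ turns (1.1) into the problem $t\to\min$, $c\in C$, on an open subset of $R\times R^k\times Z$, where $Z$ is a Hilbert space.*

**2.** We now show that the hypothesis of Theorem 4.1 is exact in the finite-dimensional target case.

**Lemma 4.1.** *Let $g$ be a $C^2$ function on a Hilbert space. Assume that $g(0)=0$, $g'(0)=0$, and $g''(0)$ is invertible and has finite index. Then $g$ is not a topological submersion at zero.*

*Proof.* Let $E_-$ and $E_+$ be the negative and positive spectral subspaces of $g''(0)$, so that $\dim E_-<\infty$. In a small ball, $g\ge0$ on $E_+$ and $g<0$ on $E_-\setminus\{0\}$.

Suppose that $(g,G)$ identifies a neighbourhood of zero inside this ball with a product $(-a,a)\times N$. Then $g$ takes negative values near zero, so $E_-\ne0$. Take a small closed disc $D\subset E_-$ of radius $\rho$ about zero. For $v\in D$, lower the first coordinate of $v$ by $\delta(\rho-|v|)$, with $\delta>0$ small.

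This gives a continuous mapping of $D$ into $\{g<0\}$ that is the identity on $\partial D$. Its orthogonal projection to $E_-$ has no zeros, which contradicts Brouwer's theorem. $\square$

**Theorem 4.2.** *Let $X$ be an infinite-dimensional Hilbert space, and let $F:X\to R^k$ be of class $C^2$ near $x_0$. The following are equivalent.*

(i) *Condition (1.3) holds.*

(ii) *There is $\delta>0$ such that $F+p$ is a topological submersion at $x_0$ for every continuous polynomial $p$ of degree at most two with $p(x_0)=0$ and $\|p'(x_0)\|+\|p''\|<\delta$.*

*Proof.* To derive (ii) from (i), apply Theorem 4.1 with $p$ as the parameter.

Suppose that (i) fails, and let $x_0=0$, $F(0)=0$. There is a unit abnormal multiplier $y$ with $\operatorname{ess}\langle y,F''(0)\rangle\ge0$. Since $\dim X=\infty$, there is an arbitrarily small operator $A:X\to y^\perp$ such that $F'(0)+A$ maps $X$ onto $y^\perp$.

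Let $N=\operatorname{Ker}(F'(0)+A)$, and let $S$ be the operator of the form $\langle y,F''(0)\rangle$ on $N$. Then $\operatorname{ess}S\ge0$. Hence there are arbitrarily small $\alpha>0$ for which $S+2\alpha I$ is invertible and has finite index. Put

$$\tilde F(x)=F(x)+Ax+\alpha|x|^2y .$$

Near zero, the set $M=\tilde F^{-1}(Ry)$ is a $C^2$ manifold with tangent space $N$ at zero. Since $\tilde F'(0)^*y=0$, the function $g=\langle y,\tilde F\rangle$ on $M$ has a critical point at zero with Hessian $S+2\alpha I$.

If $\tilde F$ were a topological submersion at zero, then restricting the chart to $M$ would make $g$ one as well. This contradicts Lemma 4.1, so (ii) fails. $\square$

**Remark.** The perturbations in (ii) are needed. The function $t^3+|z|^2$ on $R\times\ell_2$ is a topological submersion, although it violates (1.3) at zero.

**Example 1.** Let $X=L^2([0,1];R^r)$ and

$$F_i(x)=\int_0^1\langle A_i(t)x(t),x(t)\rangle\,dt+K_i(x),\qquad i=1,\dots,k.$$

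Here the $A_i$ are bounded measurable symmetric matrices, $K_i\in C^2$, and the operators $K_i''(x_0)$ are compact. Then (1.3) says that no nonzero abnormal multiplier satisfies the Legendre condition $\sum y_iA_i(t)\ge0$ almost everywhere. Whenever this is so, the isoperimetric constraints $F$ are topologically linear near $x_0$.

**Example 2.** In the norm topology, infinite index cannot replace (1.3). On $\ell_2$ consider

$$F(x)=\sum_n(-1)^n\frac{x_n^2}{n}+|x|^4 .$$

Both $F''(0)$ and $-F''(0)$ have infinite index. For odd $n$, the point $(2n)^{-1/2}e_n$ is critical. The Hessian there is diagonal, with entries $2(-1)^j/j+2/n$ for $j\ne n$ and $4/n$ for $j=n$, so it is invertible and has finite index. These points tend to zero. By Lemma 4.1, $F$ is not a topological submersion at zero.

**3.** We compare these results with earlier ones. Under (1.3) the cone $\mathcal F_2(x_0)$ of [1] is empty, so $F$ is 2-normal at $x_0$. For such mappings it was known that $F$ covers a neighbourhood of $F(x_0)$ [3, 4], and continuous implicit functions were constructed in [10]. Theorem 4.1 parametrizes all nearby solutions, bijectively and continuously in the data.

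The theorems of [5, 6] identify one level set with the zero cone of the quadratic part under 2-regularity. We assume no 2-regularity and treat all nearby levels together.

In sub-Riemannian geometry, Agrachev, Boarotto and Lerario [11] showed that strictly abnormal curves of corank one that violate the Goh condition do not affect the homotopy type of sublevel sets of the energy. Their result is the closest in spirit to ours, but it concerns homotopy rather than homeomorphism. It is not contained in Theorem 4.1, because the abnormal Hessians in [11] are compact.

Lemma 2.1 is a direct consequence of [7, 8]. Passing an error to the next coordinate is a known device of infinite-dimensional topology; compare Toruńczyk's factor theorem [12]. A general theory for recognizing infinite-dimensional bundles, which we do not use, is developed in [13].

## 5. THE FINITE TOPOLOGY. CONVEX CONSTRAINTS

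**1.** In this section $X$ has countably infinite algebraic dimension. We write $X=\bigcup X_n$, where $X_n=R^n$ is spanned by the first $n$ basis vectors. As in [1], $X$ carries the finite topology: a set is open if its trace on every $X_n$ is open. The same test applies in $X\times R^m$. Every compact subset of $X$ lies in some $X_n$.

Let $U\subset X$ be open, and let $\Phi:U\to R^m$ be of class $C^2$ on every $U\cap X_n$. Let $K\subset R^m$ be closed and convex, with normal cones $N_K$, and let $O$ be an open subset of $U\times K$. Define

$$p(x,c)=\Phi(x)-c .$$

The fibre of $p$ over $w$ is naturally identified with the feasible set $\{x:\Phi(x)\in K+w\}$.

**Theorem 5.1.** *Assume that for every $(x,c)\in O$ and every nonzero $\lambda\in N_K(c)$ with $\Phi'(x)^*\lambda=0$, the form $\langle\lambda,\Phi''(x)\rangle$ has infinite index. Then $p$ is the first component of a homeomorphism of $O$ onto an open subset of $R^m\times X$.*

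We first prove an extension lemma under the hypothesis of the theorem. Points of $R^d=R^m\times R^N$ are written as $a=(w,b)$.

**Lemma 5.1.** *Let $A\subset R^d$ be compact, and let $g:A\to O$ be a continuous injection with $p(g(a))=w$. Then $g$ extends to a compact neighbourhood of $A$ in $R^d$ with the same properties.*

*Proof.* Write $g(a)=(x(a),c(a))$ and put $\nu=d+m+1$.

*Step 1. A finite-dimensional subspace.* Consider the compact set of triples $(x,c,\lambda)$ with $(x,c)\in g(A)$, $\lambda\in N_K(c)$ and $|\lambda|=1$. To each triple assign the quadratic form

$$\xi\mapsto\langle\lambda,\Phi''(x)[\xi]^2\rangle-n\,\big|(\Phi'(x)^*\lambda)|_{X_n}\big|^2|\xi|^2,\qquad\xi\in X_n .$$

For large $n$ its index is at least $\nu$. If $\Phi'(x)^*\lambda=0$, this is the hypothesis. Otherwise the second term eventually dominates on any fixed subspace. The property is open in the triple and persists as $n$ grows. Hence one $n$ serves for all triples, and we may assume that $x(A)\subset E:=X_n$.

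Extend $x(\cdot)$ continuously to $R^d$ with values in $E$. Let $e(a)=\operatorname{dist}(a,A)\,(1,a)$, regarded as a vector in the span of the next $d+1$ basis vectors of $X$. For $x\in E$ put

$$\Gamma(x,a)=\Phi(x+e(a))-w,\qquad\rho(x,a)=\operatorname{dist}(\Gamma(x,a),K).$$

Where $\rho>0$, write $\Gamma=\bar c+\rho\lambda$, with $\bar c$ the nearest point of $K$. Then $\lambda$ is a unit vector in $N_K(\bar c)$. Define an operator on $E$ by

$$S=\langle\lambda,\Gamma_{xx}\rangle-n|\Gamma_x^*\lambda|^2I .$$

The graph of $N_K$ is closed. Hence there are $\sigma>0$ and a compact neighbourhood $\mathcal N$ of $\{(x(a),a):a\in A\}$ such that $S$ has at least $\nu$ eigenvalues $\le-3\sigma$ wherever $\rho>0$ in $\mathcal N$.

Let $c_1\ge\sigma$ bound $\|S\|$ on this set, as well as the norms of the vectors

$$r(\xi)=\Gamma_{xx}[\xi]^2-n\Gamma_x\Gamma_x^*\lambda,\qquad|\xi|=1.$$

Note that $\langle\lambda,r(\xi)\rangle=\langle S\xi,\xi\rangle$. Fix $\alpha=\sigma/c_1^2$, and then fix $M$ so large that $(\alpha c_1/M)^{1/2}\le\alpha\sigma/12$.

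*Step 2. A continuous descent direction.* Let $\mathcal P$ be an open neighbourhood of $A$, and let $x_j:\mathcal P\to E$ be continuous with graph in $\mathcal N$. We evaluate all quantities at $(x_j(a),a)$. On the open set $\mathcal P^+=\{\rho>0\}$ consider

$$\tilde S=S+(M/\rho)\,\Gamma_x^*\Gamma_x .$$

As a form it agrees with $S$ on $\operatorname{Ker}\Gamma_x$, so it has at least $\nu-m=d+1$ eigenvalues $\le-3\sigma$.

Approximate $\tilde S$ within $\sigma/2$ by a smooth family of symmetric operators $S_1(a)$. Let $\psi\ge0$ be a smooth function that is positive exactly on $(-\infty,-2\sigma)$. The operators $\psi(S_1(a))$ are smooth in $a$ and have rank at least $d+1$. Hence the set

$$\{(a,z)\in\mathcal P^+\times E:\ \psi(S_1(a))z=0\}$$

is locally contained in submanifolds of codimension $d+1$, and its projection to $E$ has measure zero.

Choose $z$ outside this projection, and let $\xi(a)$ be the unit vector in the direction of $\psi(S_1(a))z$. Then $\xi$ is continuous and $\langle\tilde S\xi,\xi\rangle\le-\sigma$. Consequently,

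$$\langle\lambda,r(\xi)\rangle\le-\sigma,\qquad|\Gamma_x\xi|^2\le c_1\rho/M. \tag{5.1}$$

*Step 3. The iteration.* On $\mathcal P^+$ put

$$x_{j+1}=x_j+\sqrt{\alpha\rho}\,\xi-\tfrac12\alpha n\rho\,\Gamma_x^*\lambda,$$

and put $x_{j+1}=x_j$ elsewhere. The step is $O(\sqrt\rho)$, so $x_{j+1}$ is continuous. By Taylor's formula, uniformly as $\rho\to0$,

$$\Gamma(x_{j+1},a)-\bar c=\rho\big(\lambda+\tfrac12\alpha r(\xi)\big)+\sqrt{\alpha\rho}\,\Gamma_x\xi+o(\rho).$$

By (5.1) and the choice of $\alpha$,

$$|\lambda+\tfrac12\alpha r(\xi)|^2\le1-\tfrac34\alpha\sigma\le(1-\alpha\sigma/3)^2.$$

The second term in the expansion has norm at most $\alpha\sigma\rho/12$. Hence, for small $\rho$, each step multiplies $\rho$ by at most $1-\alpha\sigma/6$.

Start the iteration from the extension $x(\cdot)$, for which $\rho=0$ on $A$. The total displacement is bounded by a constant times the square root of the initial value of $\rho$. So if $\mathcal P$ is small enough, all iterates and the segments between them stay in $\mathcal N$. The iterates converge uniformly to a continuous mapping $\tilde x$ with $\Gamma(\tilde x(a),a)\in K$ and $\tilde x=x$ on $A$.

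Now put

$$g(a)=\big(\tilde x(a)+e(a),\ \Gamma(\tilde x(a),a)\big).$$

This extends the original $g$, satisfies $p(g(a))=w$, and maps a small compact neighbourhood of $A$ into $O$. The point $g(a)$ determines $e(a)$. The vector $e(a)$ vanishes exactly on $A$ and determines $a$ outside $A$. Hence $g$ is injective. $\square$

*Proof of Theorem 5.1.* We use a fibrewise version of Sakai's back-and-forth argument [14]. Choose finite-dimensional compact sets $O_1\subset O_2\subset\dots$ in $O$ such that every compact subset of $O$ lies in one of them. A mapping on $O$ is continuous if it is continuous on each $O_i$.

We construct increasing sequences $i_n,N_n$ and embeddings

$$h_n:O_{i_n}\to R^m\times R^{N_n},\qquad g_n:A_n\to O .$$

Here $A_n$ is a compact neighbourhood of $h_n(O_{i_n})$ in $R^m\times R^{N_n}$. We require that $h_n$ have first component $p$, that $p(g_n(w,b))=w$, and that

$$g_nh_n=\mathrm{id},\qquad h_{n+1}g_n=\mathrm{id}.$$

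Let $\iota$ denote the inclusion of a finite-dimensional compact set into a Euclidean space containing it. Start with $h_1=(p,\iota)$. Given $h_n$, Lemma 5.1 extends $h_n^{-1}$ to $g_n$.

Given $g_n$, choose $O_{i_{n+1}}\supset g_n(A_n)$. By Tietze's theorem, extend the $R^{N_n}$-component of $g_n^{-1}$ to a continuous mapping $u$ on $O_{i_{n+1}}$. Then

$$h_{n+1}=\big(p,\ u,\ \operatorname{dist}(\cdot,g_n(A_n))\,(1,\iota)\big)$$

is an embedding that extends $g_n^{-1}$.

The unions $h$ of the $h_n$ and $g$ of the $g_n$ are mutually inverse bijections between $O$ and $A=\bigcup A_n\subset R^m\times X$. The mapping $h$ is continuous. Each $A_{n+1}$ is a neighbourhood of $A_n$ in $R^m\times R^{N_{n+1}}$. Hence $A$ is open and $g$ is continuous. $\square$

**2.** To apply the theorem to (1.1) with a polyhedral cone $C$, take $\Phi=(f,F)$ and $K=(-\infty,0]\times C$. Let $x_0$ be feasible. Suppose that no point $x$ in some neighbourhood of $x_0$ has a multiplier $\lambda\ne0$ such that

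$$\lambda^0\ge0,\qquad y\in N_C(F(x_0)),\qquad\mathcal L_x(x,\lambda)=0,$$

and $\mathcal L_{xx}(x,\lambda)$ has finite index. The normal cones to $K$ at points near $(0,F(x_0))$ are contained in the normal cone at that point, so Theorem 5.1 applies. Near $x_0$, the sets

$$\{x:\ f(x)\le t,\ F(x)\in C+w\}$$

therefore form a topological product family over $(t,w)$ near $(f(x_0),0)$. The theorems of [1, 2] show under this hypothesis that $x_0$ is not a minimum. Theorem 5.1 shows that the local topology of these sets does not change at $x_0$ at all.

Theorem 4.1 tests abnormal multipliers of both signs. We do not know whether, in the norm topology, it suffices to test those in the normal cone.
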